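# Mixture Inner Product Spaces with Unknown Basis: Exact Subspace Recovery and Gaussian Minimax Rates for Fully Observed Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture inner product space, each random function is a combination of the first $K$ elements of an orthonormal basis, where $K$ is latent and has probabilities $\pi_k$. Lin, Müller and Yao (2018) proved pointwise consistency of an estimator of the resulting density under parametric, moment and eigengap conditions. We show that for fully observed, noise-free curves with known mean, linear dependencies in the sample reveal a growing part of the basis without error. A kernel estimator is then strongly consistent in total variation whenever the component densities exist. If the $\pi_k$ are positive and $\pi_k\sim Ak^{-\beta}$, the number of leading basis functions recovered is asymptotic to $(A\beta n/\log n)^{1/\beta}$. For a class of models with independent scores, this is the sharp threshold for uniformly consistent parameter estimation. For Gaussian scores with unrestricted variances and every sequence $\pi$, we determine the minimax squared Hellinger risk up to universal factors in the risk and the sample size. It has order $n^{-(\beta-1)/\beta}$ if $\pi_k\asymp k^{-\beta}$, while the worst order under $\pi_k=O(k^{-\beta})$ is $n^{-(\beta-1)/(\beta+1)}$. The upper bounds extend, with logarithmic factors, to regular parametric families whose dimension grows linearly.

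*Key words and phrases:* Basis; Functional Data Analysis; Hellinger Distance; Infinite Mixture; Minimax Rate; Subspace Recovery.

*AMS Subject Classification:* 62G07, 62R10, 62C20

## 1 Introduction

Likelihood methods for functional data are hampered by the absence of a Lebesgue measure in infinite dimensions. One response is a surrogate density based on the leading principal component scores (Delaigle and Hall, 2010). Another is to fit distributions by a criterion that needs no density (López-Montero *et al.*, 2026). Lin *et al.* (2018) instead gave each trajectory a finite but random number $K$ of components. The data then lie in a *mixture inner product space* (MIPS), on which a proper density exists.

Their main result, Theorem 3, concerns parametric component densities with mixture proportions $\pi_k=O(k^{-\beta})$, $\beta>1$. Under their conditions (A0)–(A6), it states that maximum likelihood with empirical eigenfunctions is consistent for the parameters of $O(n^{\gamma-\varepsilon})$ components, and hence for the density at each fixed point. The exponent $\gamma$ depends on eigenvalue gaps, and is at most $1/(2\beta)$ when the score variances are bounded. No rate is given, the likelihood in the proof uses the true component memberships, and nonparametric estimation is left open. We know of no later improvement of this theorem.

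The estimation of eigenfunctions with growing index is now well understood (Hall and Horowitz, 2007; Wahl, 2022; Yan and Yao, 2026). Sharper perturbation bounds would not, however, give convergence of the fitted distribution in total variation. The dominating measure of a MIPS depends on the basis, and an arbitrarily small error in a component space makes the fitted component singular to the truth.

We therefore recover component spaces exactly, using linear dependencies among the curves. This device comes from robust subspace recovery (Fischler and Bolles, 1981; Hardt and Moitra, 2013; Arias-Castro and Wang, 2017), and the pattern of dependencies that arises is known as a nested matroid (Crapo, 1965; de Mier, 2006). Nested subspaces in fixed dimension are also studied by Szwagier and Pennec (2025). Our contribution is to determine how much of an infinite nested sequence a sample reveals, and what the unrevealed part costs.

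Like the theorem of Lin *et al.* (2018), our results concern fully observed curves with known mean. They improve it in three directions. First, the density is strongly consistently estimable in total variation, with no condition beyond the existence of the component densities. Second, for positive proportions with $\pi_k\sim Ak^{-\beta}$, about $(A\beta n/\log n)^{1/\beta}$ components can be fitted as if the basis and memberships were known. In a class of models with independent scores, no estimator can go further. Third, for Gaussian scores with unrestricted variances, one explicit function of $\pi$ bounds the minimax risk from above and below, at sample sizes that differ by a constant factor. The effective number of parameters in $r$ components lies between $r$ and $r^2$, depending on the runs of small proportions. By comparison, general bounds for $r$ Gaussians in $\mathbb R^r$ involve $r^3$ (Ashtiani *et al.*, 2020).

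Section 2 treats exact recovery and nonparametric consistency. Parameter estimation and minimax rates follow in Section 3, and limitations are discussed in Section 4. The Appendix contains the proofs.

## 2 Random Samples in Mixture Inner Product Spaces

### 2.1 Model and Notation

Let $H$ be a real separable Hilbert space of infinite dimension, such as $L^2[0,1]$, and let $\Phi=(\phi_1,\phi_2,\ldots)$ be an unknown complete orthonormal system. To fix signs, we require the first nonzero coordinate of each $\phi_k$ in a known reference basis $(e_j)$ to be positive. Put $H_0=\{0\}$, $H_k=\mathrm{span}(\phi_1,\ldots,\phi_k)$ and $S_k=H_k\setminus H_{k-1}$. The following assumption holds throughout.

(B0) The observations $X_1,\ldots,X_n$ are independent copies of $X=\sum_{j=1}^K\xi_j\phi_j$. Here $K$ is a positive random integer with $P(K=k)=\pi_k\ge0$, and given $K=k$ the vector $(\xi_1,\ldots,\xi_k)$ has a Lebesgue density $f_k$.

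The *labels* $K_1,\ldots,K_n$ are not observed. The law of $X$ is $P_X=\sum_k\pi_kP_k$, where $P_k$ is the conditional law given $K=k$. The mixture density is
$$f(x)=\pi_kf_k(\langle x,\phi_1\rangle,\ldots,\langle x,\phi_k\rangle),\qquad x\in S_k.$$
We call the model *generative* if $\xi_j=\tilde\xi_j$ for a sequence $(\tilde\xi_j)$ that is independent of $K$. We call it *Gaussian* if in addition the $\tilde\xi_j$ are independent $N(0,\rho_j)$ with $\rho_j>0$. Write $\pi_k^*=P(K\ge k)$.

The squared Hellinger distance is $h^2(Q,Q')=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$. It is related to the total variation distance by $h^2\le d_{TV}\le\sqrt2h$. The Frobenius norm is $\|\cdot\|_F$, and $c,C$ denote positive constants that may change between occurrences.

Empirical eigenfunctions are unsuitable for these losses. If $k<\max_iK_i$, then $\sum_i\langle X_i,\phi_1\rangle\langle X_i,\phi_{k+1}\rangle$ is a nonzero polynomial in the scores, so it is almost surely nonzero. Thus $H_k$ is not invariant under $n^{-1}\sum_iX_i\otimes X_i$, and it differs from the span $\hat H_k$ of the first $k$ empirical eigenfunctions. Any measure with a density on $\hat H_k$ is then carried by the $P_X$-null set $\hat H_k\setminus H_{k-1}$.

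### 2.2 Exact Recovery of Component Spaces

A *circuit* is a linearly dependent subfamily of the sample all of whose proper subfamilies are independent. Circuits are observable. To describe them, put
$$n_k=\#\{i:K_i=k\},\qquad W_k=\sum_{j=1}^k(n_j-1),\qquad W_0=0.$$
Define the set of *records* and the length of its initial run by
$$\mathcal R=\{k\ge1:W_k>W_j\text{ for all }0\le j<k\},\qquad T_n=\max\{r\ge0:\{1,\ldots,r\}\subset\mathcal R\}.$$
The set $\mathcal R$ is finite, and $T_n\ge r$ if and only if $n_1,\ldots,n_r\ge2$.

**Theorem 1.** *Assume (B0).*

1. *Almost surely, the spans of the circuits are exactly the spaces $H_k$, $k\in\mathcal R$.*
2. *For every $r$, at most $r$ observations have $K_i\le r$ and $K_i\notin\mathcal R$.*
3. *For $r\le T_n$, the sample almost surely determines $\phi_1,\ldots,\phi_r$ and all $\min(K_i,r)$. For each fixed $r$,*
$$P(T_n<r)\le\sum_{k=1}^r(1+n\pi_k)e^{1-n\pi_k}.\tag{1}$$

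Write $\mathcal R=\{k_1<\cdots<k_m\}$ and $k_0=0$. The data determine the *blocks* $V_l=H_{k_l}\ominus H_{k_{l-1}}$, their dimensions $g_l=k_l-k_{l-1}$, and the groups $\mathcal I_l=\{i:X_i\in H_{k_l}\setminus H_{k_{l-1}}\}$. We assign the label $k_l$ to the members of $\mathcal I_l$ and the label $0$ to the curves outside $H_{k_m}$. Let $\hat\pi$ be the empirical distribution of these assigned labels.

### 2.3 Nonparametric Density Estimation

For $i\in\mathcal I_l$, spread mass $1/n$ uniformly over the ball in $H_{k_l}$ with center $X_i$ and radius $1/\log|\mathcal I_l|$. Place the remaining mass at the origin, and call the resulting distribution $\check P$. On $H_{k_l}\setminus H_{k_{l-1}}$, let $\check f$ be the Lebesgue density of the mass contributed by $\mathcal I_l$, and set $\check f=0$ elsewhere.

**Corollary 1.** *Under (B0), $d_{TV}(\check P,P_X)\to0$ almost surely. If $x\in S_k$, $\pi_k>0$ and $f_k$ is continuous at the coordinates of $x$, then also $\check f(x)\to f(x)$ almost surely.*

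Conditions (A0) and (A4) of Lin *et al.* (2018) imply that every $\pi_k$ is positive and every $f_k$ is continuous. Corollary 1 thus strengthens their conclusion on density estimation under weaker assumptions, and provides the nonparametric estimator they asked for.

## 3 Application to Functional Density Estimation

### 3.1 Parametric Models and Estimation

In a generative model, the truncated vector $Z=(\xi_1,\ldots,\xi_{\min(K,r)})$ takes values in the disjoint union of $\mathbb R^1,\ldots,\mathbb R^r$. Its density is $\pi_kf_k$ on $\mathbb R^k$ for $k<r$, and $\pi_r^*f_r$ on $\mathbb R^r$. Suppose that this density belongs to a known family $q_r(\cdot\mid\theta)$, $\theta\in\Theta_r\subset\mathbb R^{d_r}$, with $d_r\ge1$ and true value $\theta_{[r],0}$.

For $r\le T_n$, the vectors $Z_1,\ldots,Z_n$ are known exactly, and we let $\hat\theta_{[r]}$ maximize $\prod_iq_r(Z_i\mid\theta)$. This is the estimator one would use if $\Phi$ and the labels were given. Our first condition limits the complexity of the family.

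(B1) Each $\Theta_r$ is compact and $q_r(z\mid\cdot)$ is continuous. For some $\kappa>0$ and all $n\ge2$, $r\le n$ and $\theta\in\Theta_r$,
$$\mathrm{diam}\,\Theta_r\le n^\kappa,\qquad\int\sup_{\theta'\in\Theta_r:\,\|\theta'-\theta\|\le n^{-\kappa}}q_r(z\mid\theta')\,dz\le1+n^{-1}.$$

To pass from densities to parameters, we use a Hellinger version of the separation condition (A5) of Lin *et al.* (2018).

(B2) For some $a\ge0$ and $c>0$, and all $r$ and $\theta\in\Theta_r$,
$$h^2\{q_r(\cdot\mid\theta),q_r(\cdot\mid\theta_{[r],0})\}\ge cr^{-a}\min(1,\|\theta-\theta_{[r],0}\|^2).$$

For example, take a Gaussian model with given $\pi_k\asymp k^{-\beta}$ and parameters $\log\rho_k$ in compact intervals of bounded length. Both conditions then hold with $d_r=r$ and $a=\beta-1$.

**Theorem 2.** *Consider a generative model satisfying (B1). For $n\ge2$, with probability at least $1-1/n$,*
$$h^2\{q_r(\cdot\mid\hat\theta_{[r]}),q_r(\cdot\mid\theta_{[r],0})\}\le Cd_r\frac{\log n}n\qquad\text{for all }1\le r\le T_n,$$
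*where $C$ depends only on $\kappa$. If also (B2) holds, $P(T_n\ge r_n)\to1$ and $r_n^ad_{r_n}\log n=o(n)$, then*
$$\|\hat\theta_{[r_n]}-\theta_{[r_n],0}\|^2=O_p(r_n^ad_{r_n}n^{-1}\log n).$$

The next result gives the size of $T_n$, and shows that no other method can in general fit more components.

**Theorem 3.** *Assume (B0), with all $\pi_k>0$ and $\pi_k\sim Ak^{-\beta}$ for some $A>0$, $\beta>1$. Then*
$$T_n/r_n^*\xrightarrow{p}1,\qquad r_n^*=(A\beta n/\log n)^{1/\beta}.$$
*Suppose further that the model is generative, with independent scores $\tilde\xi_k$ having densities $p_k(\cdot\mid\theta_k)$ from known families, $\theta_k\in[0,1]$. Write $\theta_{[r]}=(\theta_1,\ldots,\theta_r)$ and fix $\varepsilon\in(0,1)$.*

1. *Suppose that $\theta_k$ can be estimated from $M$ draws from $p_k(\cdot\mid\theta_k)$ with mean squared error at most $C/M$, uniformly in $k$, $M$ and $\theta_k$. If $r_n\le(1-\varepsilon)r_n^*$, some estimator satisfies $\|\tilde\theta_{[r_n]}-\theta_{[r_n]}\|^2=O_p(r_n^\beta/n)=o_p(1)$, uniformly in $\Phi$ and $\theta$.*
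2. *Suppose that the families $p_{2j-1}$ and $p_{2j}$ coincide for each $j$. If $r_n\ge(1+\varepsilon)r_n^*$, every estimator satisfies*
$$\liminf_{n\to\infty}\sup_{\Phi,\theta}P(\|\tilde\theta_{[r_n]}-\theta_{[r_n]}\|\ge1/2)\ge1/2.$$

Both parts apply to Gaussian scores with $\rho_k=s_{\lceil k/2\rceil}e^{\theta_k}$, for any given positive sequence $(s_j)$.

For comparison, condition (A3) of Lin *et al.* (2018) implies that the eigenvalues $\lambda_k=\pi_k^*\mathrm{var}(\tilde\xi_k)$ are at least $ck^{-b}$, and their exponent satisfies $\gamma\le1/(2b+2)$. Bounded score variances force $b\ge\beta-1$, so that $\gamma\le1/(2\beta)$. For the proportions in Theorem 3, the exponent is therefore at least doubled. If $d_r=O(r)$ and $a\le\beta-1$, Theorem 2 gives consistency of maximum likelihood for every $r_n=o(r_n^*)$.

### 3.2 Fitting Algorithm

The first $T_n$ basis functions are easy to compute. Given $H_{k-1}$, project all curves onto its orthogonal complement. A curve with label above $k$ has a residual with a density in at least two dimensions. Hence, almost surely, two nonzero residuals are parallel exactly when both labels equal $k$, and their direction is then $\pm\phi_k$. Each step takes $O(n^2)$ operations on the Gram matrix. This suffices for Section 3.1.

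For the Gaussian density we use all records, in the following three steps.

1. Find the spans of the circuits, and from them the blocks $V_l$ and the proportions $\hat\pi$.
2. For each $l$, project the $M_l$ curves that lie outside $H_{k_{l-1}}$ onto $V_l$. Let $\hat\Sigma_l$ be the uncentered sample covariance of these projections.
3. With $P_0$ the point mass at the origin, return
$$\hat P=\hat\pi_0P_0+\sum_{l=1}^m\hat\pi_{k_l}N(0,\hat\Sigma_1\oplus\cdots\oplus\hat\Sigma_l).\tag{2}$$

This estimator has no tuning parameter and uses no knowledge of $\pi$.

### 3.3 Rates of Convergence

A run of rarely observed labels leaves a block of basis functions unresolved, and a block of dimension $g$ carries about $g^2$ covariance parameters. Accordingly, for $t>0$, call an interval $B=\{j+1,\ldots,k\}$ *$t$-light* if
$$tP(j<K<k)\le|B|-1.$$
Singletons are always light. Let $D_t(r)$ be the maximum of $\sum_B|B|^2$ over partitions of $\{1,\ldots,r\}$ into $t$-light intervals, with $D_t(0)=0$. Then $r\le D_t(r)\le r^2$, and $D_t(r)$ is nonincreasing in $t$. Define
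$$\Psi_\pi(t)=\min_{r\ge0}\left\{\frac{D_t(r)}t+P(K>r)\right\}.$$
The minimax risk of the Gaussian model is
$$R_n(\pi)=\inf_{\tilde P}\sup_{\Phi,\rho}Eh^2(\tilde P,P_X).$$
The supremum is over all bases and all positive variance sequences, and the estimator may depend on $\pi$.

**Theorem 4.** *There are universal constants $c,C>0$ such that in the Gaussian model, for every distribution $\pi$ on the positive integers and every $n\ge1$,*
$$c\,\Psi_\pi(16n)\le R_n(\pi)\le\sup_{\Phi,\rho}Eh^2(\hat P,P_X)\le C\,\Psi_\pi(n/2),$$
*where $\hat P$ is defined in* (2).

**Corollary 2.** *In the Gaussian model, the following hold for fixed $\pi$ and $\beta>1$.*

1. *If $\sup_{j\le k}\pi_k/\pi_j<\infty$, then $R_n(\pi)\asymp\sum_k\min(\pi_k,1/n)$. In particular, $R_n(\pi)\asymp n^{-(\beta-1)/\beta}$ if $\pi_k\asymp k^{-\beta}$, and $R_n(\pi)\asymp\log n/(n\log\log n)$ if $K$ is Poisson conditioned to be positive.*
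2. *If $\pi_k=O(k^{-\beta})$, then $R_n(\pi)=O(n^{-(\beta-1)/(\beta+1)})$. This is the exact order for some such sequence with all $\pi_k>0$.*

If $\Phi$ were known, the proof of the upper bound, with all blocks of dimension one, would give $O(n^{-(\beta-1)/\beta})$ whenever $\pi_k=O(k^{-\beta})$. For irregular proportions, ignorance of the basis can therefore cost a power of $n$.

To treat other component densities, we need stability under small rotations.

(B3) With $\kappa$ as in (B1), $h^2(f_k,f_k\circ U)\le1/n$ for all $n\ge2$, all $k\le n$ and all orthogonal $k\times k$ matrices $U$ with $\|U-I\|_{op}\le n^{-\kappa}$.

Suppose that the scores have bounded second moments and that the Hölder-type condition (A4) of Lin *et al.* (2018) holds, with its moment taken under $f_k$. Then (B3) holds for large $\kappa$. Indeed, for $Y\sim f_k$, the Cauchy–Schwarz inequality gives
$$2h^2(f_k,f_k\circ U)\le E\{\log f_k(Y)-\log f_k(UY)\}\le Ck^C\|U-I\|_{op}^{c}.$$

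**Theorem 5.** *For a generative model satisfying (B1) and (B3), and $n\ge2$, there is an estimator $\tilde P$, depending only on the families $q_r$ and on $\kappa$, such that*
$$Eh^2(\tilde P,P_X)\le C\min_{1\le r\le n}\left[\{d_r+D_{n/6}(r)\}\frac{\log n}n+P(K>r)\right],$$
*where $C$ depends only on $\kappa$. This bound is $O\{(\log n/n)^{(\beta-1)/(\beta+1)}\}$ if $\pi_k=O(k^{-\beta})$ and $d_r=O(r^2)$. It is $O\{(\log n/n)^{(\beta-1)/\beta}\}$ if $\pi_k\asymp k^{-\beta}$ and $d_r=O(r)$.*

## 4 Discussion and Concluding Remarks

The varying dimension of the trajectories carries information about the basis that the covariance operator discards. Once this information is used, density estimation is governed by the mixture proportions and needs no eigenvalue gaps.

The results have several limits. Exact recovery requires noise-free curves, and we make no claim about noisy measurements. The conditions for parameter estimation are not nested with those of Lin *et al.* (2018). We drop their moment and eigengap conditions, but use (B1), separation in Hellinger rather than Kullback–Leibler distance, and lower bounds on the $\pi_k$ to guarantee that $T_n$ is large. The lower bounds in Theorems 3 and 4 concern classes without an eigengap restriction. Finally, a search over all circuits, or over the nets behind Theorem 5, may take exponential time. We do not know whether the bound of Theorem 4 is attainable in polynomial time for every $\pi$.

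## Appendix: Technical Proofs

*Proof of Theorem 1.* Condition on the labels. We first show that, almost surely, a subfamily of the sample is linearly independent if and only if
$$\text{for every }k,\text{ at most }k\text{ of its members have label}\le k.\tag{3}$$
Necessity follows from $\dim H_k=k$. Conversely, order a subfamily satisfying (3) by label. Its $j$th member has some label $k\ge j$, and its predecessors span a proper subspace of $H_k$. It is independent of them and has a density on $H_k$, so it almost surely avoids their span. There are finitely many subfamilies, and the claim follows.

A circuit violates (3) for some $k$. By minimality it consists of exactly $k+1$ elements of $H_k$, any $k$ of which are independent, so it spans $H_k$. For $0\le j<k$, at most $j$ of its members have label $\le j$. At least $k+1-j$ labels therefore lie in $(j,k]$, which means that $W_k>W_j$. Hence $k\in\mathcal R$.

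Conversely, let $k\in\mathcal R$. For each $0\le j<k$, at least $k+1-j$ labels lie in $(j,k]$. Among the observations with label $\le k$, choose $k+1$ with the largest labels. For each $j<k$, at most $j$ of them have label $\le j$. By (3) they form a circuit, and it spans $H_k$. This proves part 1.

If $j\in\mathcal R\cup\{0\}$ and $(j,k]$ contains no record, then $W_k\le W_j$, that is,
$$\#\{i:j<K_i\le k\}\le k-j.\tag{4}$$
Summing (4) over the maximal runs of non-records in $\{1,\ldots,r\}$ gives part 2.

For $r\le T_n$, part 1 yields $H_1,\ldots,H_r$. These determine $\phi_1,\ldots,\phi_r$ by the sign convention, and they determine $\min(K_i,r)$ because $X_i\in S_{K_i}$ almost surely. Finally, (1) follows from $P(n_k\le1)\le(1+n\pi_k)(1-\pi_k)^{n-1}$. □

*Proof of Corollary 1.* A level $k$ is a record if $n_k>k$, and is not a record if $n_k=0$. Fix $r$. Almost surely, for large $n$, the records up to $r$ are exactly the $k\le r$ with $\pi_k>0$, and their groups are the true label classes. Class $k$ then contributes $n_k/n$ times a uniform-kernel estimator of $f_k$, with $n_k$ observations and bandwidth $1/\log n_k$.

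For any density on $\mathbb R^k$, such an estimator based on $M$ observations converges almost surely in $L^1$ if its bandwidth satisfies $b_M\to0$ and $Mb_M^k\to\infty$ (Devroye, 1983). Since $n_k/n\to\pi_k$, we obtain $\limsup d_{TV}(\check P,P_X)\le P(K>r)$. Now let $r\to\infty$.

At a continuity point, the mean of the kernel estimator converges to the value of $f_k$. The estimator averages $M$ independent terms of size $O\{(\log M)^k\}$, so Hoeffding's inequality and the Borel–Cantelli lemma give the pointwise claim. □

*Proof of Theorem 2.* We use the standard bracketing argument; see Wong and Shen (1995). By Theorem 1 it suffices to treat, for each $r\le n$, the maximizer based on the true $Z_i$. Write $q_0$ for the true density and $\hat q$ for the fitted one.

By comparison of volumes, $\Theta_r$ is covered by $\mathcal N\le(3n^{2\kappa})^{d_r}$ balls of radius $n^{-\kappa}$ with centers in $\Theta_r$. Let $u$ be the supremum of the densities over one such ball. By Markov's inequality and (B1),
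$$P\Big\{\prod_iu(Z_i)\ge\prod_iq_0(Z_i)\Big\}\le\Big(\int\sqrt{uq_0}\Big)^n\le\exp\Big(\frac12-\frac n2\|\sqrt u-\sqrt{q_0}\|_2^2\Big).$$
With probability at least $1-n^{-2}$, every ball for which the event on the left occurs thus satisfies
$$n\|\sqrt u-\sqrt{q_0}\|_2^2\le1+2\log\mathcal N+4\log n.$$
The event occurs for a ball containing $\hat\theta_{[r]}$, and for that ball $\|\sqrt u-\sqrt{\hat q}\|_2^2\le\int(u-\hat q)\le1/n$. The triangle inequality and a union bound over $r\le n$ prove the first assertion. The second follows from (B2). □

*Proof of Theorem 3.* For $r=\lfloor(1-\varepsilon)r_n^*\rfloor$, some $\eta>0$ and all large $n$, we have $n\min_{k\le r}\pi_k\ge(1+\eta)\beta^{-1}\log n$. By (1),
$$P(T_n<r)\le Cr\,n^{-(1+\eta)/\beta}\log n\to0.$$

Next let $Y$ count the odd $k\in[(1+\varepsilon/2)r_n^*,(1+\varepsilon)r_n^*]$ with $n_k=0$. For these $k$, some $\eta\in(0,1)$ and large $n$, we have $n\pi_k\le(1-\eta)\beta^{-1}\log n$. Hence $EY\ge cr_n^*n^{-(1-\eta)/\beta}\to\infty$. The indicators in $Y$ are negatively correlated, since $(1-\pi_j-\pi_k)^n\le(1-\pi_j)^n(1-\pi_k)^n$. Thus $\mathrm{var}(Y)\le EY$, and $P(Y\ge1)\to1$ by Chebyshev's inequality. On this event $T_n<(1+\varepsilon)r_n^*$, which proves the first assertion.

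For part 1, estimate $\theta_k$ from the $k$th scores of the $N_k=\#\{i:K_i\ge k\}$ curves that have one, using $0$ if $N_k=0$. With the true scores, the expected squared error is at most
$$C\sum_{k\le r_n}E\frac1{N_k+1}\le C\sum_{k\le r_n}\frac1{n\pi_k^*}=O(r_n^\beta/n)=O(1/\log n).$$
The true scores are available on $\{T_n\ge r_n\}$. The probability of this event depends only on $\pi$ and tends to one.

For part 2, let independent fair coins decide, for each $j$, whether $(\phi_{2j-1},\theta_{2j-1};\phi_{2j},\theta_{2j})$ equals $(e_{2j-1},0;e_{2j},1)$ or $(e_{2j},1;e_{2j-1},0)$. Condition on labels for which $Y\ge1$, and choose an odd $k=2j-1\le r_n$ with $n_k=0$. Every curve contains both terms of the $j$th pair or neither, so the sample is independent of the $j$th coin. Hence $|\tilde\theta_k-\theta_k|\ge1/2$ with conditional probability at least $1/2$. □

Theorem 4 rests on three lemmas. For $r\ge0$, put $G_r=\sum_{l:\,k_l\le r}g_l^2$.

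**Lemma 1.** *Under (B0), for every $r\ge0$ and a universal constant $C$,*
$$Eh^2(\hat\pi,\pi)\le3r/n+4P(K>r),\qquad EG_r\le CD_{n/2}(r).$$

*Proof.* Let $\bar\pi_k=n_k/n$. The assigned label is correct whenever $K_i\in\mathcal R$, so Theorem 1 gives $Eh^2(\hat\pi,\bar\pi)\le r/n+P(K>r)$. Also $E(\sqrt{\bar\pi_k}-\sqrt{\pi_k})^2\le\min(1/n,2\pi_k)$, whence $Eh^2(\bar\pi,\pi)\le r/(2n)+P(K>r)$. The triangle inequality gives the first bound.

Let $a_k$ be the distance from $k$ to the largest element of $\mathcal R\cup\{0\}$ below $k$. Within block $l$ it takes the values $1,\ldots,g_l$, so $G_r\le2\sum_{k\le r}a_k$. Let $B_k$ be the longest $(n/2)$-light interval ending at $k$, and let $|B_k|<g\le k$. If $a_k=g$, then by (4) at most $g-1$ labels lie in $(k-g,k)$. This binomial count has mean above $2(g-1)$, so Chernoff's bound gives $P(a_k=g)\le e^{-(g-1)/4}$. Consequently $Ea_k\le C|B_k|$.

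It remains to apply a Vitali covering argument. Select a longest interval $B$ among $B_1,\ldots,B_r$, discard all that meet it, and repeat with the rest. The intervals discarded with $B$ have distinct right endpoints and length at most $|B|$, so there are at most $2|B|$ of them. The selected intervals are disjoint and can be completed to a light partition by singletons. Therefore $\sum_{k\le r}|B_k|\le2D_{n/2}(r)$. □

**Lemma 2.** *For covariance matrices $\Sigma,\Sigma'$ with $\Sigma$ positive definite, the distance $h$ between $N(0,\Sigma)$ and $N(0,\Sigma')$ satisfies $h^2\le\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F^2$. If both spectra lie in $[1/2,3/2]$ and $\|\Sigma-\Sigma'\|_F\le1$, then $h^2\ge c\|\Sigma-\Sigma'\|_F^2$ for a universal $c$.*

*Proof.* These are standard bounds. If $a_j$ are the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, direct integration gives
$$1-h^2=\prod_j\left\{1-\frac{(1-a_j)^2}{(1+a_j)^2}\right\}^{1/4}.$$
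The product is at least $1-\sum_j(1-a_j)^2$. Under the spectral condition, $a_j\le3$ and $\sum_j(1-a_j)^2\ge\frac49\|\Sigma-\Sigma'\|_F^2$. The product is then at most $\exp(-\|\Sigma-\Sigma'\|_F^2/144)$. □

Packing bounds of the next kind are due to Szarek (1982). We include a proof by Gaussian comparison, in the manner of Marcus and Pisier (1981).

**Lemma 3.** *There are at least $e^{s^2/24}$ orthogonal $s\times s$ matrices whose pairwise squared Frobenius distances exceed $s$.*

*Proof.* Let $\Gamma=O|\Gamma|$ be the polar decomposition of an $s\times s$ standard Gaussian matrix. Then $O$ is Haar distributed and independent of $|\Gamma|$. Moreover $E(\Gamma\mid O)=\mu O$, where $\mu=Ev$ for a uniformly chosen singular value $v$. Since $Ev^2=s$ and $Ev^4=2s^2+s$, Hölder's inequality gives $\mu^2\ge s/3$.

By Jensen's inequality, $Ee^{\lambda\mu\,\mathrm{tr}\,O}\le Ee^{\lambda\,\mathrm{tr}\,\Gamma}=e^{\lambda^2s/2}$. Taking $\lambda=\mu/2$ yields
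$$P(\|O-I\|_F^2\le s)=P(\mathrm{tr}\,O\ge s/2)\le e^{-s^2/24}.$$
The closed balls of radius $\sqrt s$ around a maximal separated set cover the group, and the claim follows. □

*Proof of Theorem 4, upper bound.* Condition on the labels, which fixes the blocks and leaves the law of the scores unchanged. Let $\Sigma_l$ be the diagonal matrix of the $\rho_j$ in block $l$, and put $Y_l=\Sigma_l^{-1/2}\hat\Sigma_l\Sigma_l^{-1/2}$ in the true basis. Its $(j,j')$ entry is
$$M_l^{-1}\sum_i\eta_{ij}\eta_{ij'}1_{K_i\ge\max(j,j')},$$
where the $\eta_{ij}$ are independent standard normal variables.

Off-diagonal entries have mean zero and variance at most $1/M_l$. Diagonal entries have variance at most $2/M_l$, and by (4) their means differ from one by at most $(g_l-1)/M_l$. Since $k_l$ is a record, $M_l>g_l$. Thus
$$E(\|Y_l-I\|_F^2\mid K_1,\ldots,K_n)\le\frac{g_l^2+g_l}{M_l}+\frac{g_l(g_l-1)^2}{M_l^2}\le\frac{2g_l^2}{M_l}.\tag{5}$$

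Fix $r$, let $k_L$ be the largest element of $\mathcal R\cup\{0\}$ not exceeding $r$, and put $\bar P=\sum_{k\ge0}\hat\pi_kP_k$. Convexity of $h^2$, Lemma 2 and the inequality $\sum_{l'\ge l}\hat\pi_{k_{l'}}\le M_l/n$ give
$$h^2(\hat P,\bar P)\le\sum_{l\le L}\frac{M_l}n\|Y_l-I\|_F^2+\frac{\#\{i:K_i>k_L\}}n.$$
By (4) and (5), the expectation of the right side is at most $(2EG_r+r)/n+P(K>r)$. Also $h(\bar P,P_X)\le h(\hat\pi,\pi)$. Lemma 1 and $r\le D_{n/2}(r)$ now give
$$Eh^2(\hat P,P_X)\le C\{D_{n/2}(r)/n+P(K>r)\}.$$
Minimizing over $r$ completes the proof. □

*Proof of Theorem 4, lower bound.* We construct a prior, bound the error within one block, and then combine the blocks.

*Step 1: the prior.* Put $t=16n$, and let $r\ge1$ be the smallest integer with $D_t(r)/t\ge P(K>r)$. Then $\pi_r^*>D_t(r-1)/t\ge0$. Evaluating the definition of $\Psi_\pi$ at $r$ and at $r-1$ gives
$$\Psi_\pi(t)\le2\min\{D_t(r)/t,\pi_r^*\}.$$
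Take a partition attaining $D_t(r)$ and split each interval of length below 40 into singletons. For the resulting intervals $B$, put $g_B=|B|$ and $\pi_B^*=P(K\ge\max B)$. Then $D=\sum_Bg_B^2\ge D_t(r)/40$. With $c_0=1/300$, define
$$\psi=\min(D/t,\pi_r^*)\ge\Psi_\pi(t)/80,\qquad\delta_B^2=\frac{c_0\psi g_B}{D\pi_B^*}.$$
Since $\pi_B^*\ge\pi_r^*$,
$$\sum_Bg_B\delta_B^2\le c_0,\qquad t\pi_B^*\delta_B^2\le c_0g_B,\qquad\sum_B\pi_B^*g_B\delta_B^2=c_0\psi.\tag{6}$$

Set $\phi_j=e_j$ and $\rho_j=1$ for $j>r$. The other parameters are independent across intervals. Let $V_B=\mathrm{span}(e_j:j\in B)$. If $B=\{j\}$, put $\phi_j=e_j$ and let $\sigma_j$ be a fair random sign. If $g_B\ge40$, put $\phi_j=U_Be_j$, where $U_B$ is Haar orthogonal on $V_B$, and let $\sigma_j$ be $+1$ on the first $\lfloor g_B/2\rfloor$ indices and $-1$ on the rest. The signs of the $\phi_j$ are immaterial for Gaussian scores. In both cases put
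$$\rho_j=1+\delta_B\sigma_j,\qquad J_B=\sum_{j\in B}\sigma_j\,\phi_j\otimes\phi_j.$$
A curve with label at least $\max B$ has projection $N(0,I+\delta_BJ_B)$ on $V_B$.

*Step 2: one block.* We show that under this prior every estimator $\hat J$, possibly randomized, satisfies
$$E\|\hat J-J_B\|_F^2\ge cg_B.\tag{7}$$
Drop the subscript $B$ and condition on the labels. The part of the sample orthogonal to $V$ is then independent of the block parameters and the projections on $V$ jointly, so it acts only as randomization.

Let $M$ count the labels that are at least $\max B$, and let $M'$ count those in $B\setminus\{\max B\}$. We call the corresponding projections complete and incomplete. Here $EM=n\pi^*$, and $EM'\le g/16$ by lightness. By Markov's inequality, the event $\{M\le4n\pi^*,\ M'\le g/4\}$ has probability at least $1/2$. Fix labels in this event.

For $|x|\le1/2$ we have $x-\log(1+x)\le x^2$. Given $J$, the joint law of the complete projections therefore has Kullback–Leibler divergence from the standard normal law at most
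$$Mg\delta^2/2\le c_0g^2/8,\tag{8}$$
by (6). If $g=1$, Pinsker's inequality shows that the two possible laws are within total variation distance $1/2$. Any test of the sign then errs with probability at least $1/4$, which gives (7).

Now let $g\ge40$ and $s=\lfloor g/4\rfloor$, so that $s\ge10$, $g\le5s$ and $M'\le s$. The incomplete projections have the form $Uy_1,\ldots,Uy_{M'}$, where the unrotated vectors $y_i$ are independent of $U$. The reflection $J^0=\sum_{j\in B}\sigma_je_j\otimes e_j$ has two eigenspaces, each of dimension at least $2s$. In each, choose $s$ orthonormal vectors orthogonal to all the $y_i$, measurably by Gram–Schmidt. Let $F$ be the span of these $2s$ vectors.

Let $(O_\omega)$ be the matrices of Lemma 3. On $F$, both $J^0$ and
$$\begin{pmatrix}0&O_\omega\\O_\omega^T&0\end{pmatrix}$$
are symmetric with eigenvalues $\pm1$, each of multiplicity $s$. There is thus an orthogonal map $Q_\omega$ of $V$, equal to the identity on $V\ominus F$, such that $Q_\omega J^0Q_\omega^T$ restricts to this matrix on $F$. In particular $Q_\omega y_i=y_i$, and the operators $Q_\omega J^0Q_\omega^T$ have pairwise squared distances above $2s$.

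Generate $U$ as $U'Q_\omega$, where $U'$ is Haar and $\omega$ is uniform, independently of each other and of the scores. By invariance, $U$ is Haar and independent of the scores, as the prior requires. Reveal $U'$ and the $y_i$. The incomplete projections $U'y_i$ are then known, $\omega$ remains uniform, and only the complete projections depend on it. By (8), their mutual information with $\omega$ is at most $c_0g^2/8$. By Fano's inequality, any estimator of $\omega$ errs with probability at least
$$1-\frac{c_0g^2/8+\log2}{s^2/24}\ge\frac12.$$
If the candidate nearest to $\hat J$ is wrong, then $\|\hat J-J\|_F^2\ge s/2$. This proves (7).

*Step 3: combining the blocks.* Given the sample, draw a second parameter from the posterior, independently of the true one, and mark its quantities by primes. For any estimator $\tilde P$, the triangle inequality gives
$$Eh^2(P_X,P_X')\le4Eh^2(\tilde P,P_X).$$
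The measures $P_k+P_k'$ for different $k$ are mutually singular, because their summands have densities on spaces of different dimensions. Hence $h^2(P_X,P_X')=\sum_k\pi_kh^2(P_k,P_k')$.

Project $P_k$ and $P_k'$ onto the sum of the $V_B$ with $\max B\le k$, which cannot increase their distance. By (6), $\delta_B\le1/2$ and $\sum_B\delta_B^2\|J_B-J_B'\|_F^2\le4c_0\le1$. Lemma 2 therefore yields
$$h^2(P_X,P_X')\ge c\sum_B\pi_B^*\delta_B^2\|J_B-J_B'\|_F^2.$$
Each $J_B'$ is a randomized estimator of $J_B$. By (6) and (7), the right side has expectation at least $c\psi\ge c\Psi_\pi(16n)/80$. The maximum risk is at least the Bayes risk, and the proof is complete. □

*Proof of Corollary 2.* Since $D_t(r)\ge r$, we always have $\Psi_\pi(t)\ge\sum_k\min(\pi_k,1/t)$. For part 1, let $\Lambda\ge1$ be the stated supremum, and let $r+1$ be the first index with $\pi_{r+1}\le1/t$. Only singletons are light in $\{1,\ldots,r\}$, so $D_t(r)=r$. Also $\pi_k\le\Lambda/t$ for $k>r$. Thus $\Psi_\pi(t)\le\Lambda\sum_k\min(\pi_k,1/t)$, and Theorem 4 applies. In the two examples, $\pi_k$ falls below $1/n$ at indices of order $n^{1/\beta}$ and $\log n/\log\log n$, respectively. In each case the remaining tail is at most a constant times this index divided by $n$.

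For part 2, put $r_0=t^{1/(\beta+1)}$. The upper bound follows from $D_t(r)\le r^2$ with $r=\lceil r_0\rceil$. For sharpness, let $\pi_k$ be proportional to $k^{-\beta}$ when $\lfloor\log_2k\rfloor$ is even, and to $e^{-k}$ when it is odd. If $r\le r_0$, then $P(K>r)\ge cr_0^{1-\beta}$. If $r>r_0$, choose an odd $j$ with $r_0/8\le2^j\le r_0/2$. For large $t$ the interval $\{2^j,\ldots,2^{j+1}-1\}$ is $t$-light, so $D_t(r)\ge r_0^2/64$. The two cases together give $\Psi_\pi(t)\ge ct^{-(\beta-1)/(\beta+1)}$. □

*Proof of Theorem 5.* We use the following selection theorem (Birgé, 2006; see also Baraud and Birgé, 2018). Let $\mathcal Q$ be a finite family of probability measures, with weights satisfying $\sum_Qe^{-\Delta(Q)}\le1$. From $M$ independent observations with any law $Q_0$, one can select $\hat Q\in\mathcal Q$ such that, for a universal $C$,
$$Eh^2(\hat Q,Q_0)\le C\min_{Q\in\mathcal Q}\left\{h^2(Q,Q_0)+\frac{\Delta(Q)+1}M\right\}.\tag{9}$$

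Compute $\mathcal R$, $\hat\pi$ and the blocks from the first $\lfloor n/2\rfloor\ge n/3$ curves, and condition on these curves. For $r\le n$, choose an orthonormal basis in each block with $k_l\le r$. Let $U$ be a block-diagonal orthogonal matrix, and let $(\phi_j^U)$ be the correspondingly rotated basis. For $\theta\in\Theta_r$, define a law $Q_{\theta,U}$ as follows. Draw $Z$ from $q_r(\cdot\mid\theta)$, return $\sum_jZ_j\phi_j^U$ if the length of $Z$ is a record, and return $0$ otherwise.

Some $U_0$ gives the true basis of these blocks. Coupling $Z$ with $X$ shows that
$$h^2(Q_{\theta_{[r],0},U_0},P_X)\le\sum_{k\notin\mathcal R}\pi_k+P(K>r)\le2h^2(\hat\pi,\pi)+P(K>r),$$
where the last step uses $\hat\pi_k=0$ for positive $k\notin\mathcal R$.

The matrices $U$ lie in the operator norm unit ball of a space of dimension $G_r$. They therefore have an $n^{-\kappa}$-net, consisting of such matrices, of size at most $(3n^\kappa)^{G_r}$. Combine it with the net of $\Theta_r$ from the proof of Theorem 2. This gives a family $\mathcal Q_r$ with $\log|\mathcal Q_r|\le C(d_r+G_r)\log n$.

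Replacing $U_0$ by its net point rotates each component within its own space $H_k$, $k\in\mathcal R$. By (B3) and convexity, the law changes by at most $1/n$ in $h^2$. Replacing $\theta_{[r],0}$ by its net point then changes it by at most $1/n$ in total variation, by (B1).

Apply (9) to the remaining curves and $\bigcup_{r\le n}\mathcal Q_r$, with weight $\log(n|\mathcal Q_r|)$ on $\mathcal Q_r$. For each $r$, the conditional risk is at most
$$C\{h^2(\hat\pi,\pi)+P(K>r)+(d_r+G_r)n^{-1}\log n\}.$$
Taking expectations and applying Lemma 1 to the first subsample proves the bound. The two rates follow with $r\asymp(n/\log n)^{1/(\beta+1)}$ and $r\asymp(n/\log n)^{1/\beta}$, respectively. In the second case $D_{n/6}(r)=r$ for large $n$. □
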